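# GENERALIZED VARYING COEFFICIENT MODELS: THE LIMITS OF LINEAR ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linearizing the inverse link of a generalized varying coefficient model gives a spline estimator that is linear in the responses. We study the minimax root mean squared error over all linear estimators, for canonical links, bounded covariates, and coefficient functions with $q$ bounded derivatives. The upper bounds assume a known design density that is bounded below on a cube. If the baseline is bounded by $A>0$ and the slopes by $B$, the error for a slope tends to $B\tanh A$ for Poisson responses. For Bernoulli responses it has a positive limit, asymptotic to $BA^2/8$ as $A\to0$. Without a baseline, the optimal rate $n^{-q/(2q+1)}$ is attainable for Poisson responses, and for Bernoulli responses if the cube is centered at the origin. For Bernoulli responses with no baseline and one covariate confined to a positive interval, the best exponent is $\min\{q/(2q+1),\omega/2\}$, where $\omega$ is an explicit ratio of elliptic integrals. With an unknown baseline and any nonnormal family, no linear estimator followed by a nonnegative garrote converges uniformly at a polynomial rate.

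**Key words and phrases:** generalized varying coefficient models, harmonic measure, linear minimax risk, Möbius inversion, nonnegative garrote, P-splines.

## 1. Introduction

In a varying coefficient model (Hastie and Tibshirani (1993)) the effect of each covariate is a smooth function of time. For counts and binary outcomes, these effects enter through the predictor

$$\eta(\mathbf x,\boldsymbol\beta(t))=\beta_0(t)+\sum_{p=1}^d x^{(p)}\beta_p(t),\qquad t\in[0,1].\tag{1.1}$$

We call $\beta_0$ the baseline and $\beta_1,\dots,\beta_d$ the slopes. Under the canonical link the response has density

$$\exp\Big(\frac{Y\eta-b(\eta)}{a(\phi)}+c(Y,\phi)\Big)\tag{1.2}$$

and mean $\mu(\eta)=b'(\eta)$. The data are $(t_{ij},\mathbf X_{ij},Y_{ij})$ for subjects $i=1,\dots,n$ and visits $j=1,\dots,N_i$. Write $N=\sum_iN_i$, and let $\mathcal X=\{(t_{ij},\mathbf X_{ij})\}$ denote the design.

Verhasselt (2014) replaces $\mu(\eta)$ by $\mu(0)+\mu'(0)\eta$ in the penalized score equations, which gives a P-spline estimator in closed form. That paper states that the estimator is consistent with the rate

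$$\varepsilon_n=n^{-q/(2q+1)}$$

of Stone (1982), and uses it as the initial estimator for the nonnegative garrote.

The expansion is motivated by small predictors, but the assumptions of those theorems do not make the predictor small. Consider Poisson responses with constant baseline $\theta$ and zero slopes. B-splines reproduce constants and difference penalties vanish on them. The fitted baseline therefore has conditional mean $e^\theta-1$ whenever it is defined, so the bias bound in Theorem 2 of that paper needs a further condition.

This example concerns one estimator of the baseline, and says little about the approach itself. One could change the expansion point, the basis or the penalty, or weight the observations so that the nonlinear terms cancel. All of these changes keep the estimator linear in the responses. We ask how well the best linear estimator recovers a slope, and whether the garrote can repair its error.

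Likelihood methods are not subject to this restriction, and their rates are well understood (Cai, Fan, and Li (2000), Lee, Mammen, and Park (2012), Huang and Su (2021)). The closest work on linear estimators is positive. Donoho (1994) showed that they are nearly minimax for linear functionals in Gaussian models. Juditsky and Nemirovski (2009) extended this to Poisson and discrete observations whose *means* are affine in the unknown parameter, a condition that (1.1) and (1.2) violate. In Donoho and Johnstone (1998) linear estimators lose because the function class is spatially inhomogeneous. Our class is homogeneous, and the loss comes from the link. For constant coefficients and suitable designs, least squares is correct up to a scalar (Li and Duan (1989)), and that scalar can be fitted afterwards (Erdogdu, Bayati, and Dicker (2016)). This might suggest that a garrote factor removes the error. We know of no earlier determination of the linear minimax risk in the present model.

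Section 2 gives the limit of this risk and the rates that remain possible when the baseline is small or absent. Section 3 shows that a garrote factor cannot restore a polynomial rate, whereas a pointwise correction can. Section 4 evaluates the results for three families. The Appendix contains all proofs.

## 2. Linear Estimators

The estimator of Verhasselt (2014, (2.4)) has B-spline coefficients

$$\widehat{\boldsymbol\alpha}=\big(\mu'(0)\mathbf U'\mathbf W\mathbf U+a(\phi)\mathbf Q_\lambda\big)^{-1}\mathbf U'\mathbf W\big(\mathbf Y-\mu(0)\mathbf 1\big),\tag{2.1}$$

where $\mathbf U$, $\mathbf W$ and $\mathbf Q_\lambda$ are the spline design, weight and penalty matrices. We call an estimator *linear* if

$$\widehat\beta_p(t)=\ell_0(t)+\sum_{i,j}\ell_{ij}(t)Y_{ij},\tag{2.2}$$

where $\ell_0,\ell_{ij}\in L_2[0,1]$ are arbitrary measurable functions of $\mathcal X$. This includes (2.1) with any knots, degrees, penalties, weights and expansion points chosen without using the responses. Tuning that uses the responses is not included.

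Fix an integer $q\geqslant1$ and constants $B,L>0$. For $A\geqslant0$, let $\mathcal B(A)$ consist of the vectors $\boldsymbol\beta$ of $C^q$ functions with

$$\|\beta_0\|_\infty\leqslant A,\qquad \max_{p\geqslant1}\|\beta_p\|_\infty\leqslant B,\qquad \max_{p\geqslant0}\|\beta_p^{(q)}\|_\infty\leqslant L.$$

Their values lie in $\mathcal K=[-A,A]\times[-B,B]^d$. For a fixed $p\in\{1,\dots,d\}$, the linear minimax risk is

$$R_n(A)=\inf_{\widehat\beta_p\ \mathrm{linear}}\ \sup_{\boldsymbol\beta\in\mathcal B(A)}\big(\mathrm E\|\widehat\beta_p-\beta_p\|_{L_2}^2\big)^{1/2}.$$

### 2.1. Consistency

**Assumption 1.**

1. *Subjects are independent. The $N_i$ are nonrandom and bounded uniformly in $n$.*
2. *The law of $\mathcal X$ does not depend on $\boldsymbol\beta$, and $|X_{ij}^{(p)}|\leqslant M$ for a constant $M$.*
3. *Given $\mathcal X$, the responses are independent and follow (1.1) and (1.2). The family is nondegenerate, $\phi$ is fixed, and $[-A-dMB,A+dMB]$ lies in the interior of the natural parameter space.*

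**Assumption 2.** *The pairs $(t_{ij},\mathbf X_{ij})$ have a common, known, bounded density $f$. It is bounded away from zero on $[0,1]\times Q$ for some cube $Q\subset\mathbb R^d$.*

We call $Q$ *centered* if its center is the origin. Our upper bounds do not use independence of the responses within a subject. The results therefore also hold if the risk is maximized over within-subject dependence.

For the Poisson and Bernoulli families define

$$\varphi(A)=\sup\big\{\mathrm EV_1:\ |V_0|\leqslant A,\ |V_1|\leqslant1,\ x\mapsto\mathrm E\mu(V_0+xV_1)\text{ is even on }\mathbb R\big\},\tag{2.3}$$

where the supremum is over random vectors $(V_0,V_1)$. This is the largest mean slope whose sign can be reversed without changing the mean response curve.

**Lemma 1.** *For Poisson responses, $\varphi(A)=\tanh A$. For Bernoulli responses, $\varphi(A)\asymp A^2$ on $(0,1]$, and $\varphi(A)/A^2\to1/8$ as $A\to0$.*

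Results that identify the moments of random slopes take the intercept to be nonrandom or independent of the slopes (Fox, Kim, Ryan, and Bajari (2012), Allen and Rehbeck (2020)). Dependence is essential in (2.3). The extremal Poisson law has two atoms. Our Bernoulli law is built by Möbius inversion of the partial fraction expansion of $\mu$, and the prime number theorem shows that it can be normalized. Möbius inversion of sums of dilates is classical; see Chen (1990) for its use in inverse problems.

**Theorem 1.** *Suppose Assumption 1 holds and the responses are Poisson or Bernoulli.*

1. *For every $n$ and every design, $R_n(A)\geqslant B\varphi(A)$.*
2. *If Assumption 2 holds, then $\lim_nR_n(A)=B\varphi(A)$.*
3. *If Assumption 2 holds, with $Q$ centered in the Bernoulli case, then uniformly in $n$ and $A\in[0,1]$,*

$$R_n(A)\asymp\begin{cases}\varepsilon_n+A&\text{(Poisson)},\\ \varepsilon_n+A^2&\text{(Bernoulli)}.\end{cases}$$

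The limit in part 2 does not depend on the design density, the smoothness, or the number of covariates. In the setting of part 3, some linear estimator attains the rate in Corollary 1 of Verhasselt (2014) if and only if $A=O(\varepsilon_n)$ for counts, or $A=O(\varepsilon_n^{1/2})$ for binary data. The slopes need not be small.

### 2.2. Rates of convergence

The upper bounds use sums of spline fits with different numbers of knots. Let $P_K(t,s)$ be the kernel of the $L_2[0,1]$ projection onto splines of degree $q-1$ with $K$ equal knot intervals. For $w\in L_2(Q)$, extended by zero, put

$$F_w(\boldsymbol\theta)=\int_Qw(\mathbf x)\{\mu(\eta(\mathbf x,\boldsymbol\theta))-\mu(0)\}\,d\mathbf x,$$

$$\widehat F_{w,K}(t)=\frac1n\sum_{i=1}^n\frac1{N_i}\sum_{j=1}^{N_i}P_K(t,t_{ij})\frac{w(\mathbf X_{ij})}{f(t_{ij},\mathbf X_{ij})}\{Y_{ij}-\mu(0)\}.$$

Weights that cancel more of the nonlinearity have larger norms. Successive corrections are small, however, and can be given their own numbers of knots. This is the principle behind sparse grids (Smolyak (1963)) and multilevel Monte Carlo (Giles (2008)).

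**Lemma 2.** *Suppose Assumptions 1 and 2 hold. Let $\Gamma$ be a function on $\mathcal K$, and let $0<\rho<1$ and $\kappa>0$. Suppose that for all $k\geqslant1$,*

$$\|w_k\|_{L_2(Q)}\leqslant C\rho^{-\kappa k},\qquad\sup_{\boldsymbol\beta\in\mathcal B(A)}\|(F_{w_k}-\Gamma)\circ\boldsymbol\beta\|_{C^q[0,1]}\leqslant C\rho^k.\tag{2.4}$$

*Set $w_0=0$. For suitable nonrandom $J$ and $K_1,\dots,K_J$, the linear estimator $\sum_{k=1}^J\widehat F_{w_k-w_{k-1},K_k}$ of $\Gamma\circ\boldsymbol\beta$ has root mean squared $L_2$ error $O(\varepsilon_n)$ if $\kappa<1/(2q)$, and $O(n^{-1/(2+2\kappa)})$ if $\kappa>1/(2q)$. Both bounds are uniform on $\mathcal B(A)$.*

We first apply this to the value and gradient of the regression function at $\mathbf x=\mathbf 0$.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold, and that $\mu$ is entire or $Q$ is centered. Then $\gamma_0=\mu(\beta_0)$ and $\gamma_p=\mu'(\beta_0)\beta_p$, $p=1,\dots,d$, have linear estimators $\widehat\gamma_p$ with root mean squared $L_2$ error $O(\varepsilon_n)$, uniformly on $\mathcal B(A)$.*

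The logistic function has complex poles, and Lemma 3 can fail for it when the covariate stays away from zero. For $0<x_1<x_2$ let

$$\omega=\frac{I(0)}{I(x_1^2)},\qquad I(y)=\int_{-\pi^2/B^2}^{y}\frac{dv}{\sqrt{(v+\pi^2/B^2)(x_1^2-v)(x_2^2-v)}}.\tag{2.5}$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, the responses are Bernoulli, $d=1$, and the covariate takes all its values in $Q=[x_1,x_2]$ with $x_1>0$. Then*

$$\lim_{n\to\infty}\frac{\log R_n(0)}{\log n}=-\min\Big\{\frac q{2q+1},\frac\omega2\Big\}.$$

*If $\omega>2q/(2q+1)$, then $R_n(0)\asymp\varepsilon_n$.*

Since $0<\omega<1$, on every such design linear estimators lose a power of $n$ once $q$ is large enough. The number $\omega$ is a harmonic measure, a quantity that also governs the stability of analytic continuation (see Trefethen (2020)).

## 3. Nonnegative Garrote

The garrote of Breiman (1995) multiplies an initial estimate by a factor $\widehat c_p\geqslant0$ fitted to the data. Verhasselt (2014) defines this factor through the likelihood and through its quadratic approximation. The product is no longer linear in the responses. The next result covers both definitions, and any other.

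**Theorem 3.** *Suppose Assumption 1 holds, $A>0$, and the family is not normal. For every $\epsilon>0$ there are $c>0$ and $n_0$ such that, for all $n\geqslant n_0$, every linear estimator $\widehat\beta_p$ and every statistic $\widehat c_p\geqslant0$,*

$$\sup_{\boldsymbol\beta\in\mathcal B(A)}P\big(\|\widehat c_p\widehat\beta_p-\beta_p\|_{L_2}\geqslant n^{-\epsilon}\big)\geqslant c.$$

This is a statement about uniform estimation error, and it does not rule out selection consistency. The obstruction is that $\mu'(\beta_0(t))$ varies with time while $\widehat c_p$ does not.

A time-varying correction removes the obstruction and keeps a closed form. Truncate $\widehat\gamma_0(t)$ from Lemma 3 to $[\mu(-A),\mu(A)]$, and set

$$\widetilde\beta_0=\mu^{-1}(\widehat\gamma_0),\qquad\widetilde\beta_p=\frac{\widehat\gamma_p}{\mu'(\widetilde\beta_0)}\quad(p\geqslant1),\qquad\widetilde c_p=\Big(1-\frac{\varepsilon_n}{\|\widetilde\beta_p\|_{L_2}^2}\Big)_+.$$

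The last expression has the form of Breiman's factor for an orthogonal design.

**Corollary 1.** *Under the assumptions of Lemma 3, each $\widetilde\beta_p$ has root mean squared $L_2$ error $O(\varepsilon_n)$, uniformly on $\mathcal B(A)$. For each fixed $\boldsymbol\beta\in\mathcal B(A)$,*

1. *$P\big(\{p:\widetilde c_p>0\}=\{p:\beta_p\not\equiv0\}\big)\to1$;*
2. *$\max_p\|\widetilde c_p\widetilde\beta_p-\beta_p\|_{L_2}=O_P(\varepsilon_n)$.*

## 4. Applications

Assumptions 1 and 2 are in force in this section.

**Poisson distribution.** If the baseline is only known to lie in $[-1,1]$, every linear estimator has worst-case error at least $B\tanh1\approx0.76B$, whatever the sample size. The zero estimator has worst-case error $B$. Without a baseline, the rate $\varepsilon_n$ is attainable for every cube $Q$.

**Bernoulli distribution.** Take no baseline and a covariate that is uniform on $[1,2]$, independently of a uniform observation time. Table 1 evaluates Theorem 2. For $B=1$, linearity costs at most a constant factor when $q=1$, and a power of $n$ when $q\geqslant2$.

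Table 1. Best exponent $\alpha$ in the rate $n^{-\alpha+o(1)}$ for linear estimators, with $A=0$ and $Q=[1,2]$. Decimals are rounded.

| Response | $\omega$ | $q=1$ | $q=2$ | $q=3$ |
|---|---|---|---|---|
| Poisson, any $B$ | n/a | 1/3 | 2/5 | 3/7 |
| Bernoulli, $B=1$ | 0.72 | 1/3 | 0.36 | 0.36 |
| Bernoulli, $B=\pi$ | 0.46 | 0.23 | 0.23 | 0.23 |

**Normal distribution.** Here $\mu'$ is constant, so Lemma 3 gives a linear estimator with rate $\varepsilon_n$ for every $A$. By Theorem 3, when $A>0$ this is the only family in which a linear estimator, with or without a garrote, has a uniform polynomial rate.

## Appendix

The positive constants $c$ and $C$ may change between occurrences. All derivatives of order at most $q$ are uniformly bounded on $\mathcal B(A)$, by interpolation between orders $0$ and $q$. By Cauchy's estimates and the chain rule, the second condition in (2.4) therefore holds if $F_{w_k}-\Gamma$ is analytic and $O(\rho^k)$ on a fixed complex neighborhood of $\mathcal K$. When $A=0$, only the slope variables are involved.

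For $s\in L_2[0,1]$, a linear estimator satisfies

$$T:=\langle\widehat\beta_p,s\rangle=u_0+\sum_{i,j}u_{ij}Y_{ij},\tag{A.1}$$

where the coefficients depend only on $\mathcal X$. We write $\|\mathbf u\|^2=\sum u_{ij}^2$.

A primed sum runs over the odd positive integers, and $\mathfrak m$ is the Möbius function. For the logistic mean put $\sigma(y)=2\mu(y)-1=\tanh(y/2)$, and let $r(y)=4y/(y^2+\pi^2)$. The partial fraction expansion of $\tanh$ and its Möbius inverse are

$$\sigma(y)={\sum_k}'\frac1k\,r\Big(\frac yk\Big),\qquad r(y)={\sum_k}'\frac{\mathfrak m(k)}k\,\sigma\Big(\frac yk\Big).\tag{A.2}$$

The inversion is justified by absolute convergence, since $|r(y)|\leqslant|y|$ on $\mathbb R$.

### A.1. Proof of Lemma 1

*Upper bounds.* Let $m_+$ and $m_-$ be the maximum and minimum of $\mu'$ on $[-A,A]$. Put $\bar m=(m_++m_-)/2$ and $\bar\varphi(A)=(m_+-m_-)/(m_++m_-)$, so that

$$|1-\mu'(\theta)/\bar m|\leqslant\bar\varphi(A)\qquad(|\theta|\leqslant A).\tag{A.3}$$

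An even curve has derivative zero at the origin, so (2.3) requires $\mathrm EV_1\mu'(V_0)=0$. Then $\mathrm EV_1=\mathrm EV_1\{1-\mu'(V_0)/\bar m\}\leqslant\bar\varphi(A)$. For Poisson responses $\bar\varphi(A)=\tanh A$. For Bernoulli responses,

$$\bar\varphi(A)=\frac{\cosh^2(A/2)-1}{\cosh^2(A/2)+1}\sim\frac{A^2}8.$$

*Poisson lower bound.* Give $(-A,1)$ and $(A,-1)$ probabilities proportional to $e^A$ and $e^{-A}$. Then $\mathrm Ee^{V_0+xV_1}=\cosh x/\cosh A$ and $\mathrm EV_1=\tanh A$.

*Bernoulli lower bound.* We first find an operator that annihilates all functions $\sigma(Ay_0+xy_1)$. Put $Z(s)=\sum'_kk^{-s}$ and, for odd $k$, $\chi_k=\sum_{l\mid k}\mathfrak m(k/l)l^{-2}$. Then $|\chi_k|\leqslant Z(2)$, and $\sum'_k\chi_kk^{-s}=Z(s+2)/Z(s)$ for $s>1$. Define

$$(S\Phi)(y)={\sum_k}'\chi_kk^{-1}\Phi(y/k).$$

The series $S\sigma$ converges locally uniformly in $|\operatorname{Im}y|<\pi$. By (A.2), the Taylor coefficient of $\sigma$ of odd order $j$ is

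$$\sigma_j=4(-1)^{(j-1)/2}\pi^{-j-1}Z(j+1).$$

That of $S\sigma$ is $\sigma_jZ(j+3)/Z(j+1)=-\pi^2\sigma_{j+2}$. By analytic continuation,

$$\pi^2\{\sigma(y)-y/2\}+y^2(S\sigma)(y)=0\qquad(y\in\mathbb R).\tag{A.4}$$

On functions of $\mathbf y=(y_0,y_1)$ let $\mathcal E=y_0\partial_0+y_1\partial_1$ and

$$\mathcal L=\partial_0^2+(A/\pi)^2(\mathcal E+1)(\mathcal E+2)S.$$

Differentiating (A.4) twice gives the first identity below. The second follows from $Sy_1=\{Z(4)/Z(2)\}y_1=\pi^2y_1/12$:

$$\mathcal L\,\sigma(Ay_0+xy_1)=0\quad\text{for all }x\in\mathbb R,\qquad\mathcal Ly_1=A^2y_1/2.\tag{A.5}$$

Next we pass to the adjoint. Take a nonzero $h\geqslant0$ in $C_c^\infty((-1,1)\times(1/2,1))$, and put

$$g=\mathcal E(\mathcal E+1)h,\qquad G(\mathbf y)={\sum_k}'\chi_kk\,g(k\mathbf y),\qquad v=\partial_0^2h+(A/\pi)^2G.$$

The sum has finitely many nonzero terms at each point. It vanishes unless $0<y_1<1$ and $|y_0|<\min(1,2y_1)$.

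We claim that $G$ is integrable. The prime number theorem with its classical error term gives $\mathfrak M(s):=\sum_{k\leqslant s}\mathfrak m(k)=O(se^{-c\sqrt{\log s}})$ (Montgomery and Vaughan (2007, Section 6.2)). In particular, $|\mathfrak M(s)|\leqslant Cs/\log^2(2+s)$. The same bound holds for

$$\mathfrak M_1(s):={\sum_{k\leqslant s}}'\mathfrak m(k)=\sum_{i\geqslant0}\mathfrak M(s/2^i)\qquad\text{and}\qquad\Sigma(s):={\sum_{k\leqslant s}}'\chi_k={\sum_l}'l^{-2}\mathfrak M_1(s/l),$$

as one sees by splitting the sums at $2^i=\sqrt s$ and $l=\sqrt s$. Partial summation gives

$$|G(\mathbf y)|=\Big|\int_{1/(2y_1)}^{1/y_1}\Sigma(s)\,(g+\mathcal Eg)(s\mathbf y)\,ds\Big|\leqslant\frac C{y_1^2\log^2(1+1/y_1)}.$$

This is integrable over $\{|y_0|<2y_1,\ 0<y_1<1\}$, which proves the claim.

The adjoint of $\mathcal E$ is $-\mathcal E-2$. Let $\Phi$ be either function in (A.5). Integration by parts and a change of variables in each term give $\int v\Phi=\int h\,\mathcal L\Phi$. The sum and integral can be interchanged because $|\Phi(\mathbf y/k)|\leqslant C/k$ on the support of $g$. Hence

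$$\int v\,\sigma(Ay_0+xy_1)\,d\mathbf y=0,\qquad\int vy_1\,d\mathbf y=\frac{A^2}2\int hy_1\,d\mathbf y>0.$$

Draw $\mathbf y$ from the density $|v|/\|v\|_1$ on $[-1,1]^2$, and set $(V_0,V_1)=\operatorname{sign}(v(\mathbf y))(Ay_0,y_1)$. Since $\sigma$ is odd, $\mathrm E\mu(V_0+xV_1)=1/2$ for all $x$. Thus

$$\varphi(A)\geqslant\frac{A^2}2\cdot\frac{\int hy_1\,d\mathbf y}{\|\partial_0^2h\|_1+(A/\pi)^2\|G\|_1}.$$

As $G$ does not depend on $A$, any fixed $h$ gives $\varphi(A)\geqslant cA^2$ on $(0,1]$.

For the constant, take $h=h_0(y_0)h_1(y_1)$. Let $h_0$ be a mollification of $(1-\delta-|y_0|)_+$ supported in $(-1,1)$, so that $\int h_0=(1-\delta)^2$ and $\|h_0''\|_1\leqslant4$. Let $h_1$ be a smooth probability density supported in $(1-\delta,1)$. Then $\liminf_{A\to0}\varphi(A)/A^2\geqslant(1-\delta)^3/8$ for every small $\delta>0$. ∎

### A.2. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** The mean of $\widehat F_{w,K}$ is the spline projection of $F_w\circ\boldsymbol\beta$. The projection error for a $C^q$ function $g$ is at most $CK^{-q}\|g^{(q)}\|_\infty$ (de Boor (2001, Chapter XII)). Independence of subjects, Jensen's inequality within each subject, and the lower bound on $f$ give

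$$\mathrm E\|\widehat F_{w,K}-\mathrm E\widehat F_{w,K}\|_{L_2}^2\leqslant\frac Cn\|w\|_{L_2(Q)}^2\iint P_K^2=\frac Cn\|w\|^2_{L_2(Q)}(K+q-1).$$

By (2.4), $\|F_{w_k-w_{k-1}}\circ\boldsymbol\beta\|_{C^q}\leqslant C\rho^k$ for $k\geqslant2$. This also holds for $k=1$, because $F_{w_1}$ is smooth.

For $0<\epsilon\leqslant1$, let $J$ be the least positive integer with $\rho^J\leqslant\epsilon$. Then $\rho^k\geqslant\rho\epsilon$ for $k\leqslant J$. By Minkowski's inequality the root mean squared error is at most

$$C\epsilon+C\sum_{k\leqslant J}\rho^kK_k^{-q}+Cn^{-1/2}\sum_{k\leqslant J}\rho^{-\kappa k}K_k^{1/2}.\tag{A.6}$$

If $\kappa<1/(2q)$, choose $s\in(2\kappa,1/q)$ and $K_k=\lceil\epsilon^{-1/q}\rho^{sk}\rceil$. Then (A.6) is at most

$$C\epsilon+C\epsilon\sum_{k\leqslant J}\rho^{(1-sq)k}+Cn^{-1/2}\epsilon^{-1/(2q)}\sum_{k\leqslant J}\rho^{(s/2-\kappa)k}.$$

If $\kappa>1/(2q)$, choose $s\in(1/q,2\kappa)$ and $K_k=\lceil(\rho^k/\epsilon)^s\rceil$. Then (A.6) is at most

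$$C\epsilon+C\epsilon\sum_{k\leqslant J}(\epsilon/\rho^k)^{sq-1}+Cn^{-1/2}\epsilon^{-\kappa}\sum_{k\leqslant J}(\epsilon/\rho^k)^{\kappa-s/2}.$$

In both cases the argument of the ceiling is at least $\rho^s$, so rounding costs only a constant. All four geometric sums are bounded. Take $\epsilon=\varepsilon_n$ in the first case and $\epsilon=n^{-1/(2+2\kappa)}$ in the second. ∎

**Proof of Lemma 3.** Consider the functional $P\mapsto P(\mathbf0)$, or $P\mapsto\partial_pP(\mathbf0)$, on polynomials of total degree at most $k$. Let $w_k$ be its representer in $L_2(Q')$, for a cube $Q'\subset Q$. Legendre polynomials and their derivatives grow at most exponentially in the degree at a fixed point. Hence $\|w_k\|\leqslant CC_0^k$ for some $C_0>1$. For $Q'=[-\delta,\delta]^d$, scaling shows that $C_0$ can be chosen independently of $\delta$. Set $\kappa=1/(4q)$ and $\rho=C_0^{-1/\kappa}$.

Expand $\mu(\eta(\mathbf x,\boldsymbol\theta))-\mu(0)$ in $\mathbf x$ to degree $k$. The polynomial part contributes exactly

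$$\Gamma(\boldsymbol\theta)=\mu(\theta_0)-\mu(0),\qquad\text{or}\qquad\Gamma(\boldsymbol\theta)=\mu'(\theta_0)\theta_p,$$

to $F_{w_k}(\boldsymbol\theta)$. It remains to bound the remainder by $C(\rho/C_0)^k$, for $\mathbf x\in Q'$ and $\boldsymbol\theta$ in a fixed complex neighborhood of $\mathcal K$.

If $\mu$ is entire, this holds with $Q'=Q$, since the remainder decays faster than every geometric sequence. Otherwise $Q$ is centered, and we take $Q'=[-\delta,\delta]^d$. As $\mu$ is analytic near $[-A,A]$, the remainder is at most $C(C_1\delta)^k$ for small $\delta$, with $C_1$ independent of $\delta$. Choose $\delta\leqslant\rho/(C_0C_1)$. In both cases Lemma 2 applies. ∎

### A.3. Proofs of Theorems 1 and 2

We use the standard bound

$$R_n(A)\geqslant R_n(0)\geqslant c\varepsilon_n,\tag{A.7}$$

valid under Assumptions 1 and 2. To obtain it, take $K=\lceil n^{1/(2q+1)}\rceil$ and a nonzero $\psi\in C_c^\infty(0,1)$. Consider the slopes $\beta_p(t)=\delta K^{-q}\sum_{l=0}^{K-1}\pm\psi(Kt-l)$, with all other coefficients zero. Changing one sign gives squared distance of order $\delta^2K^{-2q-1}$ and Kullback–Leibler divergence at most $CN\delta^2K^{-2q-1}\leqslant C\delta^2$. For small fixed $\delta$, Assouad's lemma (Tsybakov (2009, Section 2.7)) gives (A.7).

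**Proof of Theorem 1.** *Part 1.* Let $(V_0,V_1)$ be admissible in (2.3), and let $\xi$ be a fair random sign. Take them independent of each other and of $\mathcal X$. Use the constant coefficients $\beta_0=V_0$ and $\beta_p=\xi BV_1$, with the other slopes zero.

By evenness, $\mathrm E(Y_{ij}\mid\xi,\mathcal X)$ does not depend on $\xi$. With $s=1$ in (A.1), this gives $\mathrm E(\xi T\mid\mathcal X)=0$. Hence

$$\mathrm E\big(\|\widehat\beta_p-\beta_p\|_{L_2}\mid\mathcal X\big)\geqslant\mathrm E\{\xi(\beta_p-T)\mid\mathcal X\}=B\,\mathrm EV_1.$$

Average over $\mathcal X$ and take the supremum over $(V_0,V_1)$.

*Part 2.* Let $\Delta$ be the distance in $C(\mathcal K)$ from the coordinate function $\theta_p$ to the subspace $\{u_0+F_w:u_0\in\mathbb R,\ w\in L_2(Q)\}$. Lemma 2 with $w_k=w$ and $\Gamma=F_w$ gives $\limsup_nR_n(A)\leqslant\Delta$.

By the Hahn–Banach and Riesz theorems, $\Delta=\int\theta_p\,d\nu$ for a signed measure $\nu$ of total variation at most one that annihilates the subspace. Thus $\int\mu(\eta(\mathbf x,\boldsymbol\theta))\,d\nu(\boldsymbol\theta)=0$ on $Q$, and by analyticity on all of $\mathbb R^d$.

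Let $\nu_1$ be the image of $\nu$ under $\boldsymbol\theta\mapsto(v_0,v_1)=(\theta_0,\theta_p/B)$. Let $\nu_2$ be the odd part of $\nu_1$ under $v_1\mapsto-v_1$. Then $\nu_2$ annihilates $\mu(v_0+xv_1)$ for every $x$, and its negative part is the reflection of its positive part $\nu_2^+$. So $\nu_2^+$ has mass at most $1/2$ and, unless it is zero, its normalization is admissible in (2.3). Therefore

$$\Delta=2B\int v_1\,d\nu_2^+\leqslant B\varphi(A).$$

*Part 3.* Apply Lemma 3 on $\mathcal B(1)\supset\mathcal B(A)$. By (A.3), the linear estimator $\widehat\gamma_p/\bar m$ has risk at most $B\bar\varphi(A)+C\varepsilon_n$. Part 1, Lemma 1 and (A.7) give the matching lower bound. ∎

**Proof of Theorem 2.** Put

$$S_0=[0,B^2],\qquad S_1=[-\pi^2/x_1^2,-\pi^2/x_2^2],$$

and let $D$ be the complement of $S_0\cup S_1$ in the Riemann sphere. Let $\Omega$ be continuous on the sphere, harmonic in $D$, zero on $S_0$ and one on $S_1$.

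The map $v=-\pi^2/z$ takes $S_0$, $S_1$ and $\infty$ to $[-\infty,-\pi^2/B^2]$, $[x_1^2,x_2^2]$ and $0$. The Schwarz–Christoffel integral $I$ in (2.5) maps the upper half-plane onto a rectangle of width $I(x_1^2)$, and these two intervals become its vertical sides. Reflection across the rest of the real axis gives $\Omega=\operatorname{Re}I(v)/I(x_1^2)$. Hence $\Omega(\infty)=\omega$. Fix $0<\delta<\min(\omega,1-\omega)$.

*Lower bound.* Consider a linear estimator with worst-case root mean squared error $R<\infty$. By (A.7), $R\sqrt n\geqslant c$. Take $s=1$ in (A.1), and let $\mathrm E_\theta$ refer to the constant slope $\theta$. The conditional variance of $T$ at $\theta=0$ is $\|\mathbf u\|^2/4$, so $\mathrm E\|\mathbf u\|^2\leqslant4R^2$. The signed measure

$$\nu(\cdot)=\mathrm E\sum_{i,j}u_{ij}1\{X_{ij}\in\cdot\}$$

on $Q$ thus has total variation at most $2R\sqrt N$. For $|\theta|\leqslant B$, the function

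$$e(\theta)=\mathrm E_\theta T-\mathrm E_0T-\theta=\frac12\int\sigma(x\theta)\,d\nu(x)-\theta$$

satisfies $|e(\theta)|\leqslant CR\min(1,\sqrt n|\theta|)$. By (A.2) and $\sum'_k\mathfrak m(k)k^{-2}=8/\pi^2$,

$${\sum_k}'\frac{\mathfrak m(k)}ke\Big(\frac\theta k\Big)=\theta H(\theta^2),\qquad\text{where}\quad H(z)=\int\frac{2x\,d\nu(x)}{x^2z+\pi^2}-\frac8{\pi^2}.$$

Consequently $|\theta H(\theta^2)|\leqslant CR\sum_kk^{-1}\min(1,\sqrt n/k)\leqslant CR\log n$.

The function $H_*(z)=zH(z)^2/(z+\pi^2/x_2^2)$ is analytic off $S_1$, including at infinity, where it equals $64/\pi^4$. Its modulus is at most $CR^2\log^2n$ on $S_0$, and at most $C_\delta R^2n$ on $\{\Omega=1-\delta\}$. On $\{0<\Omega<1-\delta\}$, the subharmonic function $\log|H_*|$ lies below the affine function of $\Omega$ that interpolates the logarithms of these two bounds. This is the two-constants theorem. At infinity it gives

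$$64/\pi^4\leqslant C_\delta R^2(\log n)^2\,n^{\omega/(1-\delta)}.$$

Since $\delta$ is arbitrary, $R_n(0)\geqslant n^{-\omega/2-o(1)}$. Together with (A.7), this is the lower bound.

*Upper bound.* The doubly connected domain $D$ has a conformal map $\Psi$ onto an annulus with radii $1$ and $\Lambda>1$, chosen so that $|\Psi|=\Lambda^\Omega$. Put $H_k=(\Psi/\Psi(\infty))^k$, so that $|H_k|=\Lambda^{k(\Omega-\omega)}$. The analytic functions $H_k(z)$ and $\overline{H_k(\bar z)}$ have the same modulus and agree at infinity, so they coincide.

Apply Cauchy's formula and shrink the contours onto the two slits. Since $H_k$ is bounded, it has boundary values almost everywhere on both sides of each slit, and dominated convergence gives

$$H_k(z)=1+\int_{S_0}\frac{j_k(y)}{z-y}\,dy+\int_{S_1}\frac{j_k(y)}{z-y}\,dy.$$

Here $j_k$ is the jump of $H_k$ divided by $2\pi i$. It is real by the symmetry just noted. Also $|j_k|\leqslant\Lambda^{-k\omega}$ on $S_0$ and $|j_k|\leqslant\Lambda^{k(1-\omega)}$ on $S_1$.

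Let $\Delta_k(z)=1+\int_{S_1}j_k(y)(z-y)^{-1}dy$, which is analytic off $S_1$. On $\{\Omega=\delta\}$, the last display gives

$$|\Delta_k|\leqslant\Lambda^{-k(\omega-\delta)}+C_\delta\Lambda^{-k\omega}\leqslant C_\delta\rho^k,\qquad\rho=\Lambda^{-(\omega-\delta)}.$$

By the maximum principle, this bound holds on the neighborhood $\{\Omega<\delta\}$ of $S_0$.

Define $w_k(x)=-8x^{-2}j_k(-\pi^2/x^2)$ on $Q$. The substitution $y=-\pi^2/x^2$ gives

$$\int_Qw_k(x)\,r(x\theta)\,dx=\frac{16\theta}{\pi^2}\{1-\Delta_k(\theta^2)\}.$$

By (A.2) and $\sum'_ll^{-2}=\pi^2/8$,

$$F_{w_k}(0,\theta)=\frac12\int_Qw_k(x)\sigma(x\theta)\,dx=\theta-\frac{8\theta}{\pi^2}{\sum_l}'\frac{\Delta_k(\theta^2/l^2)}{l^2}.$$

For $\theta$ in a small fixed complex neighborhood of $[-B,B]$, all the points $\theta^2/l^2$ lie in $\{\Omega<\delta\}$. Hence (2.4) holds with $\Gamma(0,\theta)=\theta$ and $\kappa=(1-\omega)/(\omega-\delta)$.

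If $\omega>2q/(2q+1)$, then $\kappa<1/(2q)$ for small $\delta$, and Lemma 2 gives $R_n(0)=O(\varepsilon_n)$. Otherwise $\kappa>1/(2q)$, and Lemma 2 gives the exponent $1/(2+2\kappa)$, which tends to $\omega/2$ as $\delta\to0$. ∎

### A.4. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** A nonnegative factor cannot reverse the sign of a linear functional. We construct finitely many models, and a functional whose sign any linear estimator misses in at least one of them.

Fix an odd $k\geqslant3$ with $1/k<\epsilon$. There are real numbers $z_0,\dots,z_{J-1}$ with

$$\sum_lz_l>0,\qquad\sum_lz_l^j=0\quad(j=3,5,\dots,k).$$

To see this, start with the list $(1)$. For $j=3,5,\dots,k$ in turn, replace the current list by $2^j$ copies of itself and one copy multiplied by $-2$. This multiplies the power sum of odd order $i$ by $2^j-2^i$.

Take a nonzero $\psi\geqslant0$ in $C_c^\infty(0,1)$. Let $z(t)$ be the 1-periodic function equal to $z_l\psi(Jt-l)$ on $[l/J,(l+1)/J)$, with $\psi$ scaled so that $\int_0^1z=1$. For every $t$,

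$$\sum_{l=0}^{J-1}z(t+l/J)^j=0\qquad(j=3,5,\dots,k).\tag{A.8}$$

Let $g_1(t)=0$ and $g_2(t)=\min(A,L)t$, and put $h_m=(-1)^m/\mu'(g_m)$ for $m=1,2$. Since the family is not normal, the positive analytic function $\mu'$ is not constant on any interval. Thus $h_1$ and $h_2$ are linearly independent, and there is an $s\in L_2[0,1]$ with $\langle h_1,s\rangle=\langle h_2,s\rangle=2$.

As $K\to\infty$, the bounded functions $z(K\cdot+l/J)$ converge weakly to $1$. We can therefore fix $K$ such that

$$\langle h_m\,z(K\cdot+l/J),s\rangle\geqslant1\qquad\text{for all }m\text{ and }l.\tag{A.9}$$

Set $\delta=n^{-1/k}$. Index $4J$ models by $\iota=(\xi,m,l)$, with $\xi=\pm1$:

$$\beta_0(t)=g_m(t),\qquad\beta_p(t)=\xi\delta\,h_m(t)\,z(Kt+l/J),$$

and the other slopes zero. These models lie in $\mathcal B(A)$ for large $n$.

Let $\eta_\iota$ be the predictor in model $\iota$, and expand $\sum_\iota\xi\mu(\eta_\iota)$ in powers of $\delta$. The even orders cancel on summing over $\xi$. The first order cancels because $\sum_m\mu'(g_m)h_m=0$. The orders $3,5,\dots,k$ cancel by (A.8). The sum is thus $O(\delta^{k+1})$, uniformly in time and covariates. For $T$ in (A.1), it follows that

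$$\sum_\iota\xi\,\mathrm E_\iota(T\mid\mathcal X)\leqslant C\delta^{k+1}\sqrt N\|\mathbf u\|\leqslant Cn^{-1/2}\|\mathbf u\|.$$

For each design, some $\iota$ therefore has $\xi\mathrm E_\iota(T\mid\mathcal X)\leqslant Cn^{-1/2}\|\mathbf u\|$.

Condition on the design, and in this model put $W=\xi\{T-\mathrm E_\iota(T\mid\mathcal X)\}$. Suppose first that $\mathbf u\neq0$. Conditional independence gives $\mathrm EW^2\asymp\|\mathbf u\|^2$ and $\mathrm EW^4\leqslant C\|\mathbf u\|^4$. By Hölder's inequality, the negative part of $W$ satisfies

$$\mathrm EW_-=\tfrac12\mathrm E|W|\geqslant\frac{(\mathrm EW^2)^{3/2}}{2(\mathrm EW^4)^{1/2}}\geqslant c\|\mathbf u\|.$$

The Paley–Zygmund inequality gives $P(W_-\geqslant\mathrm EW_-/2)\geqslant(\mathrm EW_-)^2/(4\mathrm EW^2)\geqslant c$. For large $n$ we conclude that $P_\iota(\xi T\leqslant0\mid\mathcal X)\geqslant c$. If $\mathbf u=0$, this conclusion is immediate.

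Sum over $\iota$ and average over the design. Some nonrandom $\iota$ then has $P_\iota(\xi T\leqslant0)\geqslant c/(4J)$. On that event, (A.9) and $\widehat c_p\geqslant0$ give

$$\|s\|_{L_2}\|\beta_p-\widehat c_p\widehat\beta_p\|_{L_2}\geqslant\xi\langle\beta_p,s\rangle-\widehat c_p\,\xi T\geqslant n^{-1/k}.$$

Since $1/k<\epsilon$, the theorem follows. ∎

**Proof of Corollary 1.** Truncation does not increase the error of $\widehat\gamma_0$. The functions $\mu^{-1}$ and $1/\mu'$ are bounded and Lipschitz on the relevant intervals, and $\gamma_p$ is bounded. Hence, pointwise,

$$|\widetilde\beta_p-\beta_p|\leqslant C\big(|\widehat\gamma_0-\gamma_0|+|\widehat\gamma_p-\gamma_p|\big),$$

and Lemma 3 gives the uniform rate. If $\beta_p\equiv0$, Markov's inequality gives $P(\widetilde c_p>0)=P(\|\widetilde\beta_p\|_{L_2}^2>\varepsilon_n)=O(\varepsilon_n)$. Otherwise $\|\widetilde\beta_p\|_{L_2}$ converges in probability to a positive limit, so $1-\widetilde c_p=O_P(\varepsilon_n)$. Both assertions follow. ∎
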